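\documentclass[10pt,journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\1}[1]{\mathbf{1}\{#1\}}
\DeclareMathOperator{\Var}{Var}

\title{Schedule Acquisition in Slotted ALOHA with a Constant Collision Limit: Limit Laws and Intensity Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In reservation slotted ALOHA, $n$ nodes compete for distinct slots in a period of $n+s$ slots, where $s=O(n)$. A node without a reservation attempts with probability $p\sim c/n$, and a node with one gives it up after $\kappa$ consecutive collisions. Dester recently found the laws of the schedule acquisition time for permanent reservations, transferred their distributional part to $\kappa$ of order $\log n$, and left the moments for finite $\kappa$ open. Starting with all nodes contending, we show that a constant collision limit depending only on $c$ preserves these laws with all moments; $\kappa=3$ is enough when $c<3.14$. For such limits we couple the acquisition time to an explicit series of exponential variables, with mean error $O(n\log(2+n/(s+1)))$. This gives Gumbel fluctuations for $1\ll s\ll n$, which are new even for permanent reservations. For $s=o(n)$ the value three cannot be lowered: $\kappa=2$ gives different limit laws if $c<1$ and exponentially slow acquisition if $c>1$, while $\kappa=1$ is exponentially slow for every $c$. If $s/n\to\theta$, the collision limit that separates polynomial from exponential acquisition is asymptotic to $e^{c-1}/((1+\theta)c^2)$ as $c\to\infty$.
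\end{abstract}

\section{Introduction}

Nodes that repeat successful transmissions with a common period can settle into a collision-free schedule using acknowledgments alone. The central design choice is how long a node should keep its slot after collisions. Giving it up at once lets other nodes destroy valid reservations. Keeping it forever makes a conflict between two reservations permanent. We study how many consecutive collisions a node should tolerate, and how this \emph{collision limit} $\kappa$ affects the time $\tau$ needed to acquire the schedule.

We work in the model of Dester~\cite{Dester}, with $n$ nodes, period $\Gamma=n+s$, and access probability $p\sim c/n$. The number $s$ is the \emph{slack} and $c$ is the \emph{contention intensity}. For $\kappa=\infty$, with all nodes initially contending, Theorems~5 and~6 of~\cite{Dester} give two laws. At fixed slack, $\tau/n^2$ converges to a series of exponential variables, together with its mean and variance. At diverging slack, $\tau$ divided by an explicit scale tends to one in $L^2$. The same paper transfers the distributional statements to $\kappa=\lceil d\log n\rceil$, for large enough $d$, by showing that with high probability no reservation is ever released. It lists moment asymptotics for finite $\kappa$ as open. That argument cannot reach constant $\kappa$, where releases are frequent during the first periods.

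Retaining a slot after a collision is known as stickiness~\cite{Fang}. Barcelo et al.~\cite{Barcelo} proposed the limit $\kappa=2$ for carrier-sense networks and observed a large speedup in simulations. The case $\kappa=1$ is 1-persistent age-threshold ALOHA, for which very long transients at zero slack have been reported~\cite{DSC,SATA}. With broadcast feedback and a known initial state, an adaptive rule acquires a schedule in $O(n\log n)$ slots~\cite{SATA}; here nodes see only their own acknowledgments. Two particle systems on the complete graph resemble the extreme collision limits. The dispersion process, an analogue of $\kappa=1$, passes from logarithmic to exponential time at density $1/2$~\cite{Cooper}. Continuous-time internal aggregation, an analogue of $\kappa=\infty$, has the holding times that appear in the zero-slack series~\cite{Rivera}.

For $s/n\to\theta<\infty$ and all nodes initially contending, we prove the following.
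\begin{itemize}
\item If $\kappa\ge3$ and $c$ is below an explicit bound, then $\tau$ is within $O(n\log(2+n/(s+1)))$ in mean of one explicit series, at every slack (Theorem~\ref{thm:main}). The bound on $c$ exceeds $3.14$ at $\kappa=3$ and tends to infinity with $\kappa$. Both laws of~\cite{Dester} then hold with all moments. In particular, they hold for every $c$ when $\kappa\to\infty$, however slowly.
\item Under the same conditions, growing sublinear slack gives Gumbel fluctuations and an exact variance asymptotic (Corollary~\ref{cor:laws}). This sharpens the concentration law of~\cite{Dester} also at $\kappa=\infty$.
\item For $\kappa=2$, $c<1$, and $s=o(n)$, the limit laws are different, and we identify them (Theorem~\ref{thm:two}).
\item For fixed $\kappa$, acquisition takes exponential time when $c$ exceeds a second explicit bound (Theorem~\ref{thm:slow}). At sublinear slack the two bounds coincide for $\kappa\le2$. As $c\to\infty$, they locate the required collision limit at $(1+o(1))e^{c-1}/((1+\theta)c^2)$ (Corollary~\ref{cor:threshold}).
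\end{itemize}

Theorem~\ref{thm:main} also covers other initial states, with one additional error term. For a fixed $\kappa\ge3$ our two bounds on $c$ leave a gap; at $\kappa=3$ and sublinear slack it lies inside $[3.14,3.96]$.

\section{Network Model and Protocol}

\subsection{Channel and reservation rule}

There are $n\ge2$ saturated nodes on a collision channel with slots $t=0,1,\ldots$. A slot is successful when it carries exactly one transmission, and the sender learns the outcome. The \emph{phase} of slot $t$ is $t\bmod\Gamma$, where $\Gamma=n+s$ and $s\ge0$ is an integer.

A \emph{contending} node transmits in every slot with probability $p\in(0,1)$, independently of everything else. On success it reserves the current phase and becomes \emph{scheduled}. It then transmits exactly in the slots of that phase and counts its consecutive failures. When the count reaches $\kappa\in\{1,2,\ldots,\infty\}$, it \emph{releases} the phase and contends again.

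\subsection{State and acquisition time}

A state is \emph{binary} if no phase has two owners. The protocol preserves this property, and we assume it initially except in Section~\ref{sec:recovery}. \emph{Ordinary startup} means that all nodes contend at time zero.

Give an empty phase the label $\varnothing$, and give an occupied phase its owner's failure count as label. Just before slot $t$, let $Q_t$ be the number of contending nodes, called the \emph{level}, and let $L_t$ be the label of the current phase. There are $H_t=Q_t+s$ empty phases. Put $I_t=\1{L_t=\varnothing}$; a slot with $I_t=1$ is an \emph{opportunity}. Define
\begin{equation}
 g_m=mp(1-p)^{m-1},\qquad q_m=1-(1-p)^m .
\end{equation}
In a slot at level $m$, only the current phase can change.
\begin{itemize}
\item Label $\varnothing$ becomes $0$ with probability $g_m$, and the level then decreases by one.
\item Label $j$ becomes $0$ with probability $1-q_m$. Otherwise a collision occurs. The label then becomes $j+1$ if $j<\kappa-1$. If $j=\kappa-1$, it becomes $\varnothing$ and the level increases by one.
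\end{itemize}
The acquisition time is $\tau=\inf\{t:Q_t=0\}$. It is almost surely finite, since from every binary state the next $\Gamma$ slots complete the schedule with probability at least $p^n(1-p)^{n\Gamma}$.

\subsection{Asymptotic regime and conventions}

The parameters $s,p,\kappa$ and the initial state may depend on $n$. Throughout the paper,
\begin{equation}
 np\to c\in(0,\infty),\quad s/n\to\theta\in[0,\infty),\quad a:=c\theta .
 \label{eq:regime}
\end{equation}
Bounded $s/n$ reduces to this case along subsequences. We use the scales
\[
 \nu=\frac{n^2}{s+1},\qquad \Lambda=\log\Bigl(2+\frac n{s+1}\Bigr).
\]
Estimates are for sufficiently large $n$. The constants $C$ and $C_r$ may change from line to line. They depend only on $c$, $\theta$, the moment order $r\ge1$, and the integer $k$ in \eqref{eq:A} below. We often use $pm/C\le g_m\le q_m\le pm$ and $n\Lambda\le C\nu$. If $\theta=0$, then $n\Lambda=o(\nu)$.

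Let $\F_t$ be the history before slot $t$, and let $\|\cdot\|_r$ be the $L^r$ norm. If $x_t\ge0$ is $\F_{t+1}$-measurable, the \emph{compensator} of $S=\sum_tx_t$ is $\widehat S=\sum_t\E[x_t\mid\F_t]$. It satisfies $\E\widehat S=\E S$ and $\E(S-\widehat S)^2\le\E\sum_tx_t^2$. The convexity inequality and the Burkholder--Rosenthal inequality~\cite{Burkholder} give
\begin{equation}
 \|\widehat S\|_r\le C_r\|S\|_r,\qquad
 \|S\|_r\le C_r(\|\widehat S\|_r+K),
 \label{eq:comp}
\end{equation}
the second provided that $x_t\le K$ for all $t$, with $K$ deterministic.

\section{Finite-Population Estimates}

\subsection{From opportunities to elapsed slots}

The weighted work $\W=\sum_{t<\tau}I_t/H_t$ was introduced in~\cite{Dester} and compared there with $\tau/\Gamma$ for nonincreasing levels. We need a comparison that allows releases. Define the total age of the empty phases,
\[
 B_t=\sum_{x\text{ empty before slot }t}\bigl((t-1-x)\bmod\Gamma\bigr),
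\]
and let $R_m$ count the jumps from level $m-1$ to level $m$.

\begin{lemma}[Clock identity]
\label{lem:clock}
On every sample path,
\begin{gather}
 B_{t+1}-B_t=H_t-\Gamma I_t, \label{eq:age}\\
 |\tau-\Gamma\W|\le\Gamma+\Gamma\sum_{m=1}^n\frac{1+2R_m}{m+s}. \label{eq:clock}
\end{gather}
\end{lemma}

\begin{IEEEproof}
The current phase has age $\Gamma-1$ before the slot and age $0$ after it. Each of the other $H_t-I_t$ empty phases stays empty and gains one unit of age. This proves \eqref{eq:age}, and also $B_{t+1}\le\Gamma\min\{H_t,H_{t+1}\}$. For $\tau\ge1$, divide \eqref{eq:age} by $H_t$ and sum by parts:
\[
 \tau-\Gamma\W=\frac{B_\tau}{H_{\tau-1}}-\frac{B_0}{H_0}
 +\sum_{t=1}^{\tau-1}B_t\Bigl(\frac1{H_{t-1}}-\frac1{H_t}\Bigr).
\]
Both boundary fractions lie in $[0,\Gamma]$. There are at most $1+2R_m$ jumps between levels $m-1$ and $m$, and each contributes at most $\Gamma/(m+s)$ in absolute value.
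\end{IEEEproof}

\begin{lemma}[Slow decay]
\label{lem:decay}
For $d,r\ge1$, the process $(1+2^rp)^{-t}(Q_t+d)^{-r}$ is a supermartingale. In particular, for $0\le u\le\Gamma$,
\[
 \E[(Q_{t+u}+d)^{-r}\mid\F_t]\le C_r(Q_t+d)^{-r}.
\]
\end{lemma}

\begin{IEEEproof}
From $m\ge1$, the level decreases with probability at most $pm$. A decrease multiplies $(m+d)^{-r}$ by at most $(1+1/m)^r\le1+2^r/m$. Finally, $p\Gamma$ is bounded.
\end{IEEEproof}

\subsection{A drift condition}

Put $w_0=0$, and let $w_{j+1}\ge1$ solve
\begin{equation}
 w_{j+1}-1-\log w_{j+1}=w_j+a. \label{eq:w}
\end{equation}
The left side is the maximum over $y\ge0$ of $(1-e^{-y})w_{j+1}-y$. Hence
\begin{equation}
 (1-e^{-y})w_{j+1}-w_j\le a+y,\qquad y\ge0. \label{eq:wineq}
\end{equation}
With $b(y)=y/(e^y-1)$ and $b(0)=1$, define
\begin{equation}
 \begin{aligned}
 \varphi(x)&=\inf_{y\ge0}\{y+(x+y)b(y)\},\\
 c_k^-(a)&=\varphi(w_{k-1}+a).
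 \end{aligned}
 \label{eq:cminus}
\end{equation}
Our condition for fast acquisition is
\begin{equation}
 \kappa\ge k\ \text{ and }\ c<c_k^-(a)\ \text{ for a fixed integer }k\ge1.
 \tag{A}\label{eq:A}
\end{equation}
The bound $c_k^-(a)$ is nondecreasing in $k$ and $a$. It tends to infinity with $k$, because $w_j\ge j$. Thus \eqref{eq:A} holds for every $c$ if $\kappa\to\infty$ or $\kappa=\infty$. Section~\ref{sec:select} shows that $c_2^-(0)=1$ and $c_3^-(0)=3.146\ldots$

The level drifts upward in some slots and downward in others. We compensate by adding terms for the ages and failure counts, in the manner of perturbed test functions~\cite{Kushner}.

\begin{proposition}[Geometric drift]
\label{prop:drift}
Assume \eqref{eq:A}. There are a positive nondecreasing function $f$ on $\{0,\ldots,n\}$, with $f(m)\le2f(M)$ for $m<2M$, and an adapted process $V_t$, with $f(Q_t)/C\le V_t\le Cf(Q_t)$, such that
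\[
 \E[V_{t+1}\mid\F_t]\le\Bigl(1-\frac{H_t}{Cn^2}\Bigr)V_t
 \quad\text{on }\{t<\tau\}.
\]
\end{proposition}

\begin{IEEEproof}
Let $\delta=c_k^-(a)-c>0$. We will choose small constants $0<\beta\le\eta<1/4$. In this proof $K$ denotes constants that depend only on $c,\theta,k$. Put $v_\varnothing=0$ and
\[
 v_j=(1-2\eta)w_{\min\{j,k-1\}},\quad
 \psi_m=\frac{p(n-m+\eta(m+s))}{g_m}.
\]
Since $0<p\psi_m\le K/m$, we may assume $\beta p\psi_m\le1/(2m)$. Define
\begin{gather*}
 f(m)=\prod_{i=1}^m(1-\beta p\psi_i)^{-1},\qquad V_t=f(Q_t)e^{\beta pY_t},\\
 Y_t=\sum_{\text{phases }x}v_{\text{label of }x}-pB_t.
\end{gather*}
For $m<2M$ we have $f(m)/f(M)\le(1-\frac1{2M})^{-M}\le2$. Also $|pY_t|\le K$, so $V_t$ is comparable to $f(Q_t)$.

Condition on $\F_t$, with $Q_t=m\ge1$ and $H=m+s$. Let
\[
 \rho=\frac{f(Q_{t+1})}{f(m)}-1,\qquad
 D=\E\Bigl[\frac\rho{\beta p}+Y_{t+1}-Y_t\Bigr].
\]
By \eqref{eq:age}, $|Y_{t+1}-Y_t|\le K$. Moreover $\E|\rho|\le K\beta p$. Expanding the exponential gives
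\begin{equation}
 \E[V_{t+1}/V_t]\le1+\beta pD+K\beta^2p^2. \label{eq:expand}
\end{equation}
We show that $D\le-\eta pH$. Put $y=-m\log(1-p)$, so that $q_m=1-e^{-y}$. Uniformly in $m$, we have $y=(1+o(1))pm$ and $a+y\le(1+o(1))pH$.

If $L_t=\varnothing$, then \eqref{eq:age} and $v_0=0$ give
\[
 D=-g_m\psi_m+p(\Gamma-H)=-\eta pH.
\]

If $L_t=j<\kappa-1$, then $D=q_mv_{j+1}-v_j-pH$. For $j<k-1$, \eqref{eq:wineq} bounds $q_mv_{j+1}-v_j$ by $(1-2\eta)(a+y)\le(1-\eta)pH$. For $j\ge k-1$ this difference is nonpositive.

If $L_t=\kappa-1$, then
\[
 D=\frac{q_m\psi_{m+1}}{1-\beta p\psi_{m+1}}-(1-2\eta)w_{k-1}-pH.
\]
Here $q_m/g_{m+1}=(e^y-1)/((m+1)p)\le(1+o(1))/b(y)$, and $1\le1/b(y)\le K$. By \eqref{eq:cminus},
\begin{align*}
 q_m\psi_{m+1}&\le\frac{c-y}{b(y)}+K\eta+o(1)\\
 &\le w_{k-1}+a+y-\delta+K\eta+o(1).
\end{align*}
Thus $D\le-\delta+K\eta+o(1)$. Since $pH\le K$, this is at most $-\eta pH$ once $\eta$ is fixed small enough.

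Finally, take $\beta\le\eta/(2K)$. As $H\ge1$, the right side of \eqref{eq:expand} is at most $1-\beta\eta p^2H/2$.
\end{IEEEproof}

\subsection{Time spent at each scale}

\begin{proposition}[Occupation bounds]
\label{prop:occ}
Assume \eqref{eq:A}. For an integer $1\le M\le n$, let $N_M$ count the slots with $M\le Q_t<2M$. From every binary state, $\|N_M\|_r\le C_rn^2/(M+s)$. Consequently,
\begin{align}
 \|\tau\|_r&\le C_r\nu\log(s+2), \label{eq:o1}\\
 \E\,\#\{t:Q_t\ge M\}&\le Cn^2/M, \label{eq:o2}\\
 \E\sum_{t<\tau}pQ_t&\le Cn\Lambda, \label{eq:o3}\\
 \Bigl\|\sum_{t<\tau}Q_t/H_t\Bigr\|_r&\le C_r\nu. \label{eq:o4}
\end{align}
\end{proposition}

\begin{IEEEproof}
With $C$ from Proposition~\ref{prop:drift}, $\min\{V_{t\wedge\tau},2Cf(M)\}$ is a nonnegative supermartingale. When $M\le Q_t<2M$, it equals $V_t$, and its conditional mean decrease is at least $f(M)(M+s)/(Cn)^2$. Hence $\E N_M\le2C^3n^2/(M+s)$ from every state. Let $A$ be the least integer at least twice this bound. Markov's inequality and the strong Markov property give $\Pp\{N_M\ge jA\}\le2^{-j}$, which proves the moment bound.

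Summing over $M,2M,4M,\ldots$ gives \eqref{eq:o2}. Over the powers of two $M\le n$, the sums of $1/(M+s)$, $M/(M+s)$, and $M/(M+s)^2$ are at most $C\log(s+2)/(s+1)$, $C\Lambda$, and $C/(s+1)$. These give the other three bounds.
\end{IEEEproof}

\section{Acquisition Laws under a Collision Limit}

\subsection{Limits of at least three: one series for every slack}

Let $E_1,E_2,\ldots$ be independent exponential variables of mean one. For real $x\ge0$, put
\begin{equation}
 Z_x=\sum_{m\ge1}\frac{E_m}{m(m+x)}.
\end{equation}
The fixed-slack limit found in~\cite{Dester} is $Z_s/c$.

\begin{theorem}[Strong approximation]
\label{thm:main}
Assume \eqref{eq:regime} and \eqref{eq:A}, and start from any binary state with $Q_0$ contending nodes. The protocol can be coupled with $(E_m)$ so that, if $\kappa\ge3$,
\begin{equation}
 \E\Bigl|\tau-\frac\Gamma pZ_s\Bigr|\le C\Bigl(n\Lambda+\frac{n^2}{Q_0+1}\Bigr), \label{eq:main1}
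\end{equation}
and, if $\kappa\ge2$, for every $r\ge1$,
\begin{equation}
 \Bigl\|\tau-\frac\Gamma pZ_s\Bigr\|_r\le C_r\Bigl(\nu+\frac{n^2}{Q_0+1}\Bigr). \label{eq:mainr}
\end{equation}
The limit $\kappa$ may be constant, growing, or infinite.
\end{theorem}

Appendix~\ref{app:main} charges each release for the time needed to undo it. For $\kappa\ge3$, the mean total charge is controlled by the mean number of contending transmissions, which \eqref{eq:o3} bounds.

\begin{corollary}[Limit laws with all moments]
\label{cor:laws}
Assume \eqref{eq:regime} and \eqref{eq:A}. In (a) and (b), let $\kappa\ge3$, and start from binary states with $Q_0/(s+1)\to\infty$, such as ordinary startup.
\begin{enumerate}
\item[(a)] If $s$ is fixed, then $\tau/n^2\to Z_s/c$ in distribution and with all moments.
\item[(b)] If $s\to\infty$ and $s=o(n)$, then
\begin{equation}
 \frac{ps}\Gamma\,\tau-\log s\longrightarrow\mathcal G,
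 \qquad\Pp\{\mathcal G\le x\}=e^{-e^{-x}}, \label{eq:gumbel}
\end{equation}
in distribution and with all moments. In particular, $\Var\tau\sim\pi^2n^4/(6c^2s^2)$.
\item[(c)] If $\kappa\ge2$, $s\to\infty$, and startup is ordinary, then the left side of \eqref{eq:gumbel} is bounded in every $L^r$. This includes linear slack.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
In (a) and (b), $(\tau-\Gamma Z_s/p)/\nu$ tends to zero in $L^1$ and is bounded in every $L^r$. It therefore tends to zero in every $L^r$, which proves (a). Next,
\[
 xZ_x-\E[xZ_x]=\sum_{m\ge1}(E_m-1)\Bigl(\frac1m-\frac1{m+x}\Bigr).
\]
As $x\to\infty$, the coefficients converge in $\ell^2$ to $(1/m)$, so the series converges in every $L^r$. Also $\E[xZ_x]-\log x$ tends to Euler's constant $\gamma$. Thus
\begin{equation}
 xZ_x-\log x\longrightarrow\gamma+\sum_{m\ge1}\frac{E_m-1}m . \label{eq:Zlimit}
\end{equation}
This limit has the law of $\mathcal G$, because $\sum_{m\le N}E_m/m$ has the law of $\max_{m\le N}E_m$. Part (b) follows, and (c) follows from \eqref{eq:mainr} and \eqref{eq:Zlimit}.
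\end{IEEEproof}

The diverging-slack scale in~\cite[Theorem~6]{Dester} equals $(\Gamma/(ps))(\log s+O(1))$. Parts (a) and (c) therefore contain both acquisition theorems of that paper as the case $\kappa=\infty$.

\subsection{Limit two: releases survive in the limit}

Heuristically, a period at level $m\ll n$ contains about $cm(m+s)/n$ new reservations and $n(cm/n)^\kappa$ releases. At $\kappa=2$ these have the same order for $m\ge s$, and the limit laws change.

Consider the continuous-time birth--death chain with rate $c^2m^2$ from $m$ to $m+1$ and rate $cm(m+s)$ from $m$ to $m-1$. For $c<1$, let $U_1,U_2,\ldots$ be independent, with $U_m$ distributed as its passage time from $m$ to $m-1$. Put $T_s^{(2)}=\sum_mU_m$. The usual formula for mean passage times gives
\begin{equation}
 \E T_s^{(2)}=\sum_{j\ge1}\frac1{cj(j+s)}\sum_{m=1}^j\ \prod_{i=m}^{j-1}\frac{ci}{i+s}.
\end{equation}
The inner sum is at most $1/(1-c)$ and exceeds one for $j\ge2$. Hence $\E Z_s/c<\E T_s^{(2)}<\infty$. At zero slack,
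\[
 \E T_0^{(2)}=\frac1{c(1-c)}\sum_{j\ge1}\frac{1-c^j}{j^2}.
\]

\begin{theorem}[Acquisition with $\kappa=2$]
\label{thm:two}
Let $\kappa=2$ and $np\to c\in(0,1)$, with ordinary startup. The following limits hold in distribution and with all moments.
\begin{enumerate}
\item[(a)] If $s$ is fixed, then $\tau/n^2\to T_s^{(2)}$.
\item[(b)] If $s\to\infty$ and $s=o(n)$, then
\[
 \frac{ps}\Gamma\,\tau-\log\frac s{1-c}\longrightarrow\mathcal G.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:two}. The theorem shows that $\kappa\ge3$ is needed in \eqref{eq:main1} and in Corollary~\ref{cor:laws}(a)--(b).

\subsection{High intensity: exponentially slow acquisition}

A constant collision limit also needs some restriction on $c$. Write $\bar q(y)=1-e^{-y}$ and $\bar g(y)=ye^{-y}$, and define
\begin{gather}
 u_\kappa(y)=\begin{cases}
 \bigl[1+y(\bar q(y)^{-\kappa}-1)\bigr]^{-1},&0<y<1,\\
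 (1-\bar g(y))^\kappa,&y\ge1,
 \end{cases}\notag\\
 c_\kappa^+(a)=\inf_{y>0}\Bigl\{\frac{y+a}{u_\kappa(y)}-a\Bigr\}. \label{eq:cplus}
\end{gather}

\begin{theorem}[Exponential slowdown]
\label{thm:slow}
Assume \eqref{eq:regime}, let $\kappa<\infty$ be fixed, and suppose $c>c_\kappa^+(a)$. Under ordinary startup there is $\alpha>0$ such that $\Pp\{\tau\le e^{\alpha n}\}\le e^{-\alpha n}$ for all large $n$.
\end{theorem}

Appendix~\ref{app:slow} shows that, with high probability, a load $pQ_t$ above $y$ keeps a fraction $u_\kappa(y)$ of the phases empty. When $c>c_\kappa^+(a)$, this fraction leaves enough nodes contending to sustain the load.

\subsection{Recovery from conflicting reservations}
\label{sec:recovery}

Fix a finite $\kappa$ satisfying \eqref{eq:A}, and allow phases with several owners at time zero. As observed in the proof of~\cite[Proposition~2]{Dester}, the state is binary by time $\kappa\Gamma$, since every attempt in a shared phase fails. By \eqref{eq:o1},
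\[
 \|\tau\|_r\le\kappa\Gamma+C_r\nu\log(s+2)
\]
from every initial state.

Theorem~\ref{thm:main} extends as well, with constants that also depend on $\kappa$. Redefine $Q_t$ as $n$ minus the number of occupied phases. This agrees with the old definition on binary states and is always at least the contending count, so Lemma~\ref{lem:decay} still holds. It gives $\|(Q_{\kappa\Gamma}+1)^{-1}\|_r\le C_r/(Q_0+1)$. Now apply the theorem at time $\kappa\Gamma$; the delay is $O(n)$.

\section{Selecting the Collision Limit}
\label{sec:select}

Let $w_*=3.146\ldots$ be the root greater than one of $w-\log w=2$. We call acquisition \emph{exponentially slow} if the conclusion of Theorem~\ref{thm:slow} holds. Under \eqref{eq:A}, in contrast, \eqref{eq:o1} gives $\E\tau=O(n^2)$.

\begin{corollary}[Thresholds]
\label{cor:threshold}
Assume \eqref{eq:regime} and ordinary startup, with $\kappa$ fixed.
\begin{enumerate}
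\item[(a)] Condition \eqref{eq:A} holds if $\kappa\ge2$ and $c<1$, or if $\kappa\ge3$ and $c<w_*$. For $\theta=0$, acquisition is exponentially slow if $\kappa=2$ and $c>1$, or if $\kappa=3$ and $c>(1-e^{-1})^{-3}=3.959\ldots$
\item[(b)] For $\kappa=1$, acquisition is exponentially slow if $\theta<1$. If $\theta>1$ and $c<w_*$, then $\E\tau=O(n\log n)$.
\item[(c)] Fix $\theta$ and $\varepsilon\in(0,1)$, and put
\[
 k_*=\frac{e^{c-1}}{(1+\theta)c^2}.
\]
For every sufficiently large fixed $c$, condition \eqref{eq:A} holds if $\kappa\ge(1+\varepsilon)k_*$, and acquisition is exponentially slow if $\kappa\le(1-\varepsilon)k_*$.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
We first show that $\varphi(x)=x$ for $0\le x\le w_*$. Taking $y=0$ gives $\varphi(x)\le x$. The reverse inequality follows if
\[
 \frac{1-b(y)}y\cdot\frac1{1+b(y)}\le\frac1{w_*}=0.3178\ldots,\qquad y>0.
\]
Since $b$ is convex and decreasing, the first factor decreases from $1/2$ and the second increases to $1$. On each of $[0,1]$, $[1,1.9]$, $[1.9,3]$, and $[3,\infty)$, evaluate the first factor at the left end and the second at the right end. The products are below $0.317$, $0.314$, $0.303$, and $0.281$, as required.

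Thus $c_2^-(0)=1$, $c_3^-(0)=w_*$, and $c_1^-(a)\ge\min\{a,w_*\}$. In \eqref{eq:cplus}, letting $y\downarrow0$ gives $c_1^+(a)\le a$ and $c_2^+(0)\le1$, and $y=1$ gives $c_3^+(0)\le(1-e^{-1})^{-3}$. With \eqref{eq:o1}, this proves (a) and (b).

For (c), let $c\to\infty$ and $k=\lceil(1+\varepsilon)k_*\rceil$. By \eqref{eq:w} and $w_j\ge j$,
\[
 w_{k-1}\ge(k-1)a+\log((k-1)!)=(1+\varepsilon+o(1))\frac{e^{c-1}}c.
\]
Use $b(y)\ge ye^{-y}$. For $y\ge c-2\log c$, we get $w_{k-1}b(y)\ge(1+\varepsilon/2)e^{c-1-y}$, and hence $y+w_{k-1}b(y)\ge c+\log(1+\varepsilon/2)$. For smaller $y$, monotonicity of $b$ gives $w_{k-1}b(y)\ge c^2/e>c+1$. Therefore $c_k^-(a)>c$.

If $\kappa\le(1-\varepsilon)k_*$, take $y=c-1$. Then $\kappa\bar g(y)\le(1-\varepsilon)/((1+\theta)c)$, so
\[
 c_\kappa^+(a)\le y+(y+a)(u_\kappa(y)^{-1}-1)\le c-\varepsilon+o(1),
\]
and Theorem~\ref{thm:slow} applies.
\end{IEEEproof}

Table~\ref{tab:c} evaluates both bounds for small limits. For example, the scaling experiments of~\cite{Dester} use $c=2.5$. At that intensity and sublinear slack, every $\kappa\ge3$ has the laws of permanent reservations, while $\kappa\le2$ is exponentially slow.

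\begin{table}[t]
\centering
\caption{Numerical values of \eqref{eq:cminus}, rounded down, and \eqref{eq:cplus}, rounded up, at sublinear slack.}
\label{tab:c}
\begin{tabular}{@{}lccccc@{}}
\toprule
Collision limit $\kappa$&1&2&3&4&5\\
\midrule
Polynomial for $c$ below&0&1&3.14&4.37&4.87\\
Exponential for $c$ above&0&1&3.96&5.42&5.81\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

At any fixed contention intensity, a large enough constant collision limit has the acquisition laws of permanent reservations and also recovers from conflicting reservations. At sublinear slack, three is the smallest limit for which this can happen, and for large $c$ the required limit is about $e^{c-1}/c^2$. We have not determined the exact critical intensity for a fixed $\kappa\ge3$, the behavior at $\kappa=2$ and $c=1$, or the limiting fluctuation law at linear slack.

\appendices

\section{Proof of Theorem~\ref{thm:main}}
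\label{app:main}

Define the cost of a release into level $m$, and the total cost, by
\begin{equation}
 \omega_m=\frac\Gamma{(m+s)g_m}\asymp\frac{n^2}{m(m+s)},\quad
 \Xi=\sum_{m=1}^nR_m\omega_m. \label{eq:omega}
\end{equation}

\emph{Step 1: reduction to $\Xi$.}
For $1\le m\le Q_0$, let $G_m$ count the opportunities at level $m$ up to and including the first successful one. We may generate the outcomes of opportunities from a separate Bernoulli sequence for each level. Hence, as in~\cite{Dester}, the $G_m$ are independent geometric variables with parameters $g_m$. On an enlarged space write $G_m=\lceil E_m/\lambda_m\rceil$, where $\lambda_m=-\log(1-g_m)$. The filtration $\F_t$ remains that of the protocol. Since $|1/\lambda_m-1/g_m|\le1$ and $|1/g_m-1/(mp)|\le C$,
\begin{equation}
 |G_m-E_m/(mp)|\le C(1+E_m). \label{eq:GE}
\end{equation}
Summing, and bounding the terms $m>Q_0$ of $Z_s$ by the triangle inequality, we obtain
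\begin{equation}
 \Bigl\|\sum_{m\le Q_0}\frac{\Gamma G_m}{m+s}-\frac\Gamma pZ_s\Bigr\|_r
 \le C_r\Bigl(n\Lambda+\frac{n^2}{Q_0+1}\Bigr). \label{eq:series}
\end{equation}

Call an opportunity $t<\tau$ \emph{extra} if $Q_t>Q_0$ or if a downward jump from level $Q_t$ has already occurred. Its indicator $J_t$ is $\F_t$-measurable, and
\[
 \Gamma\W=\sum_{m\le Q_0}\frac{\Gamma G_m}{m+s}+\sum_{t<\tau}\frac{\Gamma J_t}{H_t}.
\]
There are $R_m+\1{m\le Q_0}$ downward jumps from level $m$, so exactly $R_m$ extra opportunities at that level succeed. Thus $\Xi$ is the sum of $\omega_{Q_t}$ over the successful extra opportunities. The compensator of this sum is $\sum_{t<\tau}\Gamma J_t/H_t$, whose $L^r$ norm is at most $C_r\|\Xi\|_r$ by \eqref{eq:comp}. Also $|\tau-\Gamma\W|\le Cn\Lambda+2\Xi$ by \eqref{eq:clock}. With \eqref{eq:series},
\begin{equation}
 \Bigl\|\tau-\frac\Gamma pZ_s\Bigr\|_r
 \le C_r\Bigl(n\Lambda+\frac{n^2}{Q_0+1}+\|\Xi\|_r\Bigr). \label{eq:reduce}
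\end{equation}
If $\kappa=\infty$, then $\Xi=0$ and we are done. Assume $2\le\kappa<\infty$.

\emph{Step 2: the collision that causes a release.}
Now view $\Xi$ as the sum of $\omega_{Q_t+1}$ over the slots with a release. Its terms are at most $C\nu$. Since $q_m\omega_{m+1}\le Cn/(m+s+1)$, its compensator satisfies
\[
 \widehat\Xi\le C\sum_{t<\tau}\1{L_t=\kappa-1}\frac n{H_t+1}.
\]
Let $X_t$ indicate that $L_t=\kappa-2$ and slot $t$ has a collision. For $t\ge\Gamma$, the event $L_t=\kappa-1$ is the event $X_{t-\Gamma}=1$. With
\[
 x_t=\frac{nX_t}{H_t+1},\qquad\zeta_t=\frac{H_t+1}{H_{t+\Gamma}+1},
\]
we get
\begin{equation}
 \widehat\Xi\le C\sum_{t<\Gamma}\frac n{H_t+1}+C\sum_tx_t\zeta_t. \label{eq:back}
\end{equation}
Apply Lemma~\ref{lem:decay} with $d=s+1$. The first sum has $L^r$ norm at most $C_rn^2/(H_0+1)$. On $\{X_t=1\}$ we have $H_{t+1}=H_t$, so $\E[\zeta_t^{2r}\mid\F_{t+1}]\le C_r$ there.

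Put $S=\sum_tx_t$. Jensen's inequality gives $(\sum_tx_t\zeta_t)^{2r}\le S^{2r-1}\sum_tx_t\zeta_t^{2r}$. Taking square roots and using Cauchy--Schwarz,
\[
 \E\Bigl(\sum_tx_t\zeta_t\Bigr)^r\le C_r\bigl(\E S^{2r-1}\cdot\E S\bigr)^{1/2}\le C_r\|S\|_{2r-1}^r.
\]
Hence \eqref{eq:back} yields
\begin{equation}
 \|\widehat\Xi\|_r\le C_r\Bigl(\frac{n^2}{H_0+1}+\|S\|_{2r-1}\Bigr). \label{eq:Xihat}
\end{equation}

\emph{Step 3: the earlier collisions.}
The terms of $S$ are at most $n$, and
\begin{equation}
 \widehat S\le C\sum_{t<\tau}\1{L_t=\kappa-2}\,Q_t/H_t. \label{eq:Shat}
\end{equation}
By \eqref{eq:o4} and \eqref{eq:comp}, $\|S\|_r\le C_r\nu$ for every $r$. Then \eqref{eq:Xihat} and \eqref{eq:comp} give
\begin{equation}
 \|\Xi\|_r\le C_r\nu. \label{eq:Xi}
\end{equation}
With \eqref{eq:reduce}, this proves \eqref{eq:mainr}.

If $\kappa\ge3$, the label $\kappa-2$ is positive. Every slot $t\ge\Gamma$ counted in \eqref{eq:Shat} therefore follows a failed scheduled attempt in slot $t-\Gamma$. By \eqref{eq:o3},
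\[
 \E S\le C\Bigl(\Gamma+\E\sum_{t<\tau}pQ_t\Bigr)\le Cn\Lambda.
\]
Since $\E\Xi=\E\widehat\Xi$, the case $r=1$ of \eqref{eq:Xihat} and \eqref{eq:reduce} proves \eqref{eq:main1}.

\section{Proof of Theorem~\ref{thm:two}}
\label{app:two}

Condition \eqref{eq:A} holds with $k=2$, since $c_2^-(0)=1$. The normalized variables are bounded in every $L^r$, by \eqref{eq:o1} in (a) and by Corollary~\ref{cor:laws}(c) in (b). It suffices to prove convergence in distribution.

We keep the notation of Appendix~\ref{app:main}. Now $X_t$ indicates a collision at label $0$, and the slots with label $1$ are exactly the slots $t+\Gamma$ with $X_t=1$. Both parts use the following \emph{window bound}. If $\sqrt n\le\ell=o(n)$, then with probability tending to one, $\tau\le n^3$ and every window of $\Gamma$ consecutive slots contains at most $C\ell$ slots with $X_t=1$ and $Q_t\le\ell$. Indeed, $\E\tau\le Cn^2$, and the count in one window is dominated by a binomial variable with parameters $\Gamma$ and $p\ell$. The Chernoff bound and a union bound over $n^3$ windows give the claim.

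\subsection{Fixed slack}

Apply the maximal inequality to the supermartingale of Lemma~\ref{lem:decay}, with $d=1$ and $r=16$. From a level above $\sqrt n$, the probability of reaching a level at most $n^{1/4}$ within $\Gamma$ slots is $O(n^{-4})$. Take a union bound over $n^3$ starting slots, and use the window bound with $\ell=\sqrt n$. Call a state \emph{clean} if at most $C\sqrt n$ phases have label $1$. We conclude that, with probability tending to one, the state is clean at all times $t\le\tau$ with $Q_t\le n^{1/4}$.

Start from a clean state at a fixed level $m\ge1$. Until its next jump, the protocol agrees with a system in which the probabilities are frozen at $g_m$ and $q_m$. In that system the phases are independent. In $xn^2$ slots, each is visited $h=(x+o(1))n$ times. The probability that none of the $m+s$ empty phases is reserved tends to $e^{-cm(m+s)x}$.

By the Bonferroni inequalities, a phase with label $0$ has two consecutive collisions in $h$ visits with probability
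\[
 (h-1)q_m^2+O(hq_m^3+h^2q_m^4)=\frac{c^2m^2x+o(1)}n.
\]
Starting with label $1$ adds at most $q_m$, and these additions total $O(n^{-1/2})$. So the probability that none of the $n-m$ occupied phases is released tends to $e^{-c^2m^2x}$. The two waiting times involve disjoint sets of phases and are independent. Hence the holding time divided by $n^2$ and the direction of the jump converge jointly to those of the birth--death chain, uniformly over clean states at level $m$.

Fix $M$ and let $\sigma_M$ be the first time at level $M$. By induction and the strong Markov property, this convergence holds jointly for any fixed number of jumps after $\sigma_M$, stopped at zero. The limiting chain steps upward with probability at most $c/(1+c)<1/2$, so it reaches zero after finitely many jumps. Thus $(\tau-\sigma_M)/n^2$ converges in distribution to $\sum_{m\le M}U_m$. By \eqref{eq:o2}, $\E\sigma_M\le Cn^2/M$. Letting $M\to\infty$ proves (a).

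\subsection{Growing sublinear slack}

Write $A\simeq A'$ if $(A-A')/\nu\to0$ in probability. We use three estimates:
\begin{gather}
 \E\sum_tX_t\le Cn\Lambda=o(\nu), \label{eq:f1}\\
 \E\sum_{m\le n}\frac{\Gamma(1+R_m)}{m+s}\le Cn\Lambda=o(\nu), \label{eq:f2}\\
 \E\sum_t\frac{nX_t}{s(Q_{t+\Gamma}+1)}\le\frac{C\,\E\tau}s=o(\nu). \label{eq:f3}
\end{gather}
The first follows from \eqref{eq:o3}. The second follows from the first, because a slot with label $1$ at level $m$ contributes $q_m\Gamma/(m+s+1)\le C$ in conditional mean. The third follows from Lemma~\ref{lem:decay}, $q_m\le pm$, and \eqref{eq:o1}.

Put $\phi(m)=1/((1-c)m+s)$, so that $\phi(m)\asymp1/(m+s)$ and $(m+s)\phi(m)=1+cm\phi(m)$. Multiply \eqref{eq:age} by $\phi(Q_t)$ and sum by parts as in Lemma~\ref{lem:clock}. The error is at most a constant times the right side of \eqref{eq:clock}. By \eqref{eq:f2},
\begin{equation}
 \tau+c\sum_{t<\tau}Q_t\phi(Q_t)\simeq\Gamma\sum_{m\le n}G_m\phi(m)+P, \label{eq:balance}
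\end{equation}
where $P=\Gamma\sum_{t<\tau}J_t\phi(Q_t)$. We show that $P$ cancels the sum on the left.

\emph{Step 1: from extra opportunities to collisions.}
Let $\tilde\omega_m=\Gamma\phi(m)/g_m\le C\nu/m$ and $\chi(m)=q_m\tilde\omega_{m+1}\le Cn/s$. The sum $\sum_mR_m\tilde\omega_m$ can be accumulated at successful extra opportunities or at releases. Its two compensators are $P$ and $\sum_tX_t\chi(Q_{t+\Gamma})$. Each differs from the sum by a variable with second moment at most
\[
 \E\sum_mR_m\tilde\omega_m^2\le C\nu\,\E\sum_t\frac{nX_t}{s(Q_{t+\Gamma}+1)}=o(\nu^2).
\]
Since $q_m/g_{m+1}=\frac m{m+1}(1+O(m/n))$, we have
\[
 |\chi(m)-\Gamma\phi(m)|\le C+\frac{Cn}{s(m+1)}.
\]
By \eqref{eq:f1} and \eqref{eq:f3}, $P\simeq\Gamma\sum_tX_t\phi(Q_{t+\Gamma})$.

\emph{Step 2: removing the lag.}
Take $\ell=\sqrt{ns}$. By Lemma~\ref{lem:decay}, both $\Gamma X_t\phi(Q_{t+\Gamma})$ and $\Gamma X_t\phi(Q_t)$ have conditional mean at most $C$ given $\F_t$. By \eqref{eq:o2}, the slots with $Q_t>\ell$ contribute $O(n^2/\ell)=o(\nu)$ in mean to either sum.

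For the other slots, use the window bound. Each jump of the level affects the difference $\phi(Q_{t+\Gamma})-\phi(Q_t)$ for at most $C\ell$ of these slots with $X_t=1$. Removing the lag therefore changes their sum by at most
\[
 C\Gamma\ell\sum_{m\le n}\frac{1+2R_m}{(m+s)^2}\le C\Gamma\ell\Bigl(\frac1s+\frac\Xi{n^2}\Bigr),
\]
where we used \eqref{eq:omega}. By \eqref{eq:Xi}, this has mean $O(n\ell/s)=o(\nu)$. Hence $P\simeq\Gamma\sum_tX_t\phi(Q_t)$.

\emph{Step 3: averaging the collisions.}
The last sum has terms at most $Cn/s=o(\nu)$, and its mean is $O(\nu)$ by \eqref{eq:o4}. It may therefore be replaced by its compensator:
\[
 P\simeq\sum_{t<\tau}\1{L_t=0}\,\Gamma q_{Q_t}\phi(Q_t).
\]
We can drop the indicator. Each slot with label $1$ adds at most $C$, which is negligible by \eqref{eq:f1}. Since $q_m\le Cg_m$, the opportunities add in mean at most a constant times the left side of \eqref{eq:f2}. Finally,
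\[
 \Gamma q_m\phi(m)=(c+o(1))m\phi(m)+O(pm)
\]
uniformly in $m$. By \eqref{eq:o3} and \eqref{eq:o4}, $P\simeq c\sum_{t<\tau}Q_t\phi(Q_t)$.

Now \eqref{eq:balance} and \eqref{eq:GE} give, with $x=s/(1-c)$,
\[
 \tau\simeq\Gamma\sum_{m\le n}G_m\phi(m)\simeq\frac\Gamma{ps}\,xZ_x.
\]
Part (b) follows from \eqref{eq:Zlimit}.

\section{Proof of Theorem~\ref{thm:slow}}
\label{app:slow}

As in the analysis of dispersion in~\cite{Cooper}, we find a set of states that is exponentially unlikely to be left in one step. Here a step is a pass through a block of phases, and the set constrains the whole distribution of labels in each block. Identify the label $\varnothing$ with $\kappa$.

Since $c>c_\kappa^+(a)$, there are $0<y_0<y_1$ with
\begin{equation}
 y_1<(c+a)u_\kappa(y_0)-a. \label{eq:y1}
\end{equation}
For $0\le j\le\kappa$, put $z_j=(1-\bar g(y_0))^j$ if $y_0\ge1$, and otherwise
\[
 z_j=\bar q(y_0)^j+(1-y_0)\bigl(1-\bar q(y_0)^j\bigr)u_\kappa(y_0).
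\]
In both cases $1=z_0\ge\cdots\ge z_\kappa=u_\kappa(y_0)>0$. For $1\le j\le\kappa$, define the continuous function
\[
 \Phi_j(y)=\begin{cases}
 \bar q(y)z_{j-1}+(1-y)e^{-y}z_\kappa,&y\le1,\\
 (1-\bar g(y))z_{j-1},&y\ge1.
 \end{cases}
\]
Substitution gives $\Phi_j(y_0)=z_j$.

We claim that $\Phi_j$ is strictly increasing on $[y_0,\infty)$. This is clear on $[1,\infty)$. On $[0,1]$, the function $e^y\Phi_j'(y)=z_{j-1}-(2-y)z_\kappa$ is strictly increasing. If $y_0<1$, it is nonnegative somewhere in $(0,y_0)$, because $\Phi_j(0)=z_\kappa\le\Phi_j(y_0)$. It is then positive on $[y_0,1]$, which proves the claim. Therefore
\[
 \delta=\min_{1\le j\le\kappa}\bigl(\Phi_j(y_1)-z_j\bigr)>0.
\]

Split the phases into a fixed number $N$ of consecutive blocks whose sizes differ by at most one. In a given block, let $F_j$ be the fraction of labels that are at least $j$. Call the block \emph{congested} if $F_j\ge z_j$ for all $j$. At ordinary startup every block is congested.

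Suppose all blocks are congested when a pass through one of them begins, and let $y$ be the value of $pQ_t$ at that time. Then $H_t\ge\Gamma z_\kappa$, so $y\ge y_1$ for large $n$ by \eqref{eq:y1}. During the pass, $pQ_t$ changes by at most $C/N$. Choose $N$ so that $C/N<\min\{y_1,\delta/4\}$. Then the level stays positive. The functions $\bar q$ and $\bar g$ are $1$-Lipschitz, so for large $n$ the probabilities $q_{Q_t}$ and $g_{Q_t}$ stay within $\delta/2$ of $\bar q(y)$ and $\bar g(y)$.

A phase ends the pass with label at least $j\ge1$ in two cases: its label was in $\{j-1,\ldots,\kappa-1\}$ and it had a collision, or it was empty and stayed empty. The average over the block of the successive conditional probabilities of this event is thus at least
\[
 \bar q(y)(F_{j-1}-F_\kappa)+(1-\bar g(y))F_\kappa-\delta/2.
\]
For $y\le1$, the first two terms sum to $\bar q(y)F_{j-1}+(1-y)e^{-y}F_\kappa$. For $y\ge1$, we have $\bar q(y)\ge1-\bar g(y)$, so their sum is at least $(1-\bar g(y))F_{j-1}$. In both cases the sum is at least $\Phi_j(y)\ge z_j+\delta$.

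By the Azuma--Hoeffding inequality, the block is congested after the pass except with probability at most $\kappa\exp(-\delta^2\lfloor\Gamma/N\rfloor/8)$. The other blocks do not change. For small enough $\alpha>0$, a union bound over the first $\lceil e^{\alpha n}\rceil$ passes proves the theorem.

\end{document}
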